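\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Alg}{\mathbf{A}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\err}{\mathsf{error}}
\newcommand{\cq}{\text{ :- }}

\title{A Short Proof that Extremal Fitting CQs do not Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ten Cate, Funk, Jung, and Lutz proved that an algorithm cannot PAC learn
  conjunctive queries (CQs) from polynomially many examples if it returns
  most-specific fitting CQs, or if it returns most-general fitting CQs
  whenever they exist. We derive both statements from one family of
  instances, in which all relations are unary and each value belongs to all
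  relations but one. The extremal fittings misclassify every member of the
  family that is missing from the sample. The proof needs no relativized
  homomorphism dualities, no direct products, and no characterization of
  extremal fittings. A variant gives both statements for unary CQs over a
  fixed schema with two relation symbols.
\end{abstract}

\section{Introduction}

In \emph{query reverse engineering}, a user supplies positive and negative
data examples and asks for a query that agrees with them. For conjunctive
queries (CQs) there are usually many answers, and a \emph{fitting algorithm}
has to select one; the options are surveyed in~\cite{survey}. Two canonical
choices are the most-general and the most-specific fitting CQ, jointly called
\emph{extremal}~\cite{extremal}. One would also like the selected query to be
accurate on fresh examples after a sample of polynomial size. In Valiant's
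model~\cite{valiant}, this is \emph{sample-efficient PAC learning}.

Ten Cate, Funk, Jung, and Lutz showed that these goals conflict, first for
tree-shaped queries~\cite{sat} and then for arbitrary CQs~\cite{source}.
Analogous results for fragments of the description logic $\mathcal{ALC}$ are
due to Funk, Jung, and Voellmer~\cite{alc}. The proof in~\cite{source} is the
only earlier one that we know for arbitrary CQs. It constructs small
relativized homomorphism dualities for labeled paths, verifies them by an
induction and a case analysis, and applies two characterization theorems
from~\cite{extremal}.

This note gives a short, self-contained proof of the two main results
of~\cite{source}, Theorems~4 and~5 there:
\begin{enumerate}
  \item No sample-efficient PAC learning algorithm for CQs returns a
    most-general fitting CQ whenever there is one
    (Theorem~\ref{thm:general}).
  \item No sample-efficient PAC learning algorithm for CQs always returns a
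    most-specific fitting CQ (Theorem~\ref{thm:specific}).
\end{enumerate}

The overall plan comes from~\cite{sat,source}: take exponentially many
incomparable queries, such as one for each half-size subset of
$\{1,\dots,n\}$, and draw the examples from their duals. Our observation is
that queries with a \emph{single variable} suffice, which removes the technical
part of the argument. Their duals are an elementary case of the homomorphism
duals of Ne\v{s}et\v{r}il and Tardif~\cite{duals} and can be checked in a few
lines. Boolean CQs over many unary relations were used earlier by
Haussler~\cite{haussler} to show that learning is computationally hard.

Sections~\ref{sec:general} and~\ref{sec:specific} contain the entire proof.
There the schema grows with~$n$, as the definition of PAC learning
in~\cite{source} permits. The proofs in~\cite{source} yield more than their
statements require, since they use unary CQs over a fixed schema.
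Section~\ref{sec:fixed} recovers this as well, by a short reachability
argument.

\section{Preliminaries}

We use the definitions of~\cite{source} and write $[n]=\{1,\dots,n\}$.
An \emph{instance} $I$ over a relational schema $\Sch$ is a finite set of facts
$R(a_1,\dots,a_r)$ with $R\in\Sch$. A $k$-ary \emph{example} is a pair
$(I,\mathbf a)$, where $\mathbf a$ is a $k$-tuple of values occurring in $I$.
A $k$-ary \emph{CQ} $q(\mathbf x)\cq\alpha_1,\dots,\alpha_s$ is a conjunction
of constant-free relational atoms in which all variables outside the $k$-tuple
$\mathbf x$ are existentially quantified. Its \emph{size} is $s$. For $k=0$,
the CQ is \emph{Boolean} and an example is just an instance.

The CQ $q(\mathbf x)$ \emph{accepts} $(I,\mathbf a)$ if there is a
\emph{homomorphism} from $q$ to $(I,\mathbf a)$, that is, a map from variables
to values that sends atoms to facts of $I$ and $\mathbf x$ to $\mathbf a$.
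Otherwise it \emph{rejects} the example. We write $q\subseteq q'$ if $q'$
accepts every example that $q$ accepts. The \emph{conjunction} of CQs with the
same tuple $\mathbf x$ is formed by renaming their quantified variables apart
and collecting all atoms. It accepts exactly the examples accepted by all
conjuncts.

A CQ \emph{fits} a collection $E=(E^+,E^-)$ of labeled examples if it accepts
all of $E^+$ and rejects all of $E^-$. As in~\cite{extremal}, CQs range over
the schema and arity of the examples. A \emph{fitting algorithm} returns a
fitting CQ on every collection that has one.

\subsection{PAC Learning}

Let $P$ be a distribution on examples and $q_T$ a \emph{target} CQ.
A \emph{sample of size $t$} is the collection obtained from $t$ independent
draws from $P$, each labeled positive or negative as $q_T$ accepts or rejects
it. By $\err_{P,q_T}(q)$ we denote the probability that exactly one of $q$ and
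$q_T$ accepts an example drawn from $P$.

\begin{definition}\label{def:pac}
  A possibly randomized algorithm $\Alg$ is a \emph{sample-efficient PAC
  learning algorithm} if some polynomial $m$ has the following property. Let
  $\delta,\epsilon\in(0,1)$, let $\Sch$ be a finite schema, let $q_T$ be a CQ
  over $\Sch$ of size at most $s_Q$, and let $P$ be a distribution on examples
  of the same schema and arity with at most $s_E$ facts each. Then, on a sample
  of size at least $m(1/\delta,1/\epsilon,|\Sch|,s_Q,s_E)$, the output $q_H$ of
  $\Alg$ satisfies $\err_{P,q_T}(q_H)\le\epsilon$ with probability at least
  $1-\delta$.
\end{definition}

The running time of $\Alg$ is unrestricted.

\subsection{Extremal Fittings}

A CQ $q$ that fits $E$ is
\begin{itemize}
  \item \emph{most-specific} if $q\subseteq q'$ for all CQs $q'$ that fit $E$;
  \item \emph{strongly most-general} if $q'\subseteq q$ for all CQs $q'$ that
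    fit $E$.
\end{itemize}
Weakly most-general fittings and bases of most-general fittings are also
considered in~\cite{extremal,source}. If a strongly most-general fitting
exists, then every weakly most-general fitting and every member of a minimal
basis is equivalent to it. As noted in~\cite{source}, it is therefore enough
to treat the strong notion.

\section{Most-General Fittings Accept Every Unseen Example}
\label{sec:general}

Let $n\ge4$ be even, and let the schema consist of unary relation symbols
$U_1,\dots,U_n$. For nonempty $X\subseteq[n]$, define a Boolean CQ and an
instance by
\[
  q_X()\cq\bigwedge_{j\in X}U_j(y)
  \qquad\text{and}\qquad
  D_X=\{U_j(i)\mid i\in X,\ j\in[n],\ j\ne i\}.
\]
The values of $D_X$ are the elements of $X$, and the value $i$ lacks only the
label $U_i$. In particular, $|D_X|\le n^2$.

\begin{lemma}\label{lem:unary}
  Let $X,Y\subseteq[n]$ be nonempty.
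  \begin{enumerate}
    \item $q_Y$ accepts $D_X$ if and only if $X\not\subseteq Y$.
    \item If a Boolean CQ $q$ rejects $D_X$, then $q\subseteq q_X$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  A value $i\in X$ carries all labels $U_j$ with $j\in Y$ exactly when
  $i\notin Y$. This is Point~1. For Point~2, all atoms of $q$ are unary, so its
  variables can be mapped independently of each other. Hence $q$ has a variable
  $z$ whose atoms are satisfied by no value $i\in X$. Since $i$ lacks only
  $U_i$, the atom $U_i(z)$ occurs in $q$ for every $i\in X$. Thus
  $q\subseteq q_X$.
\end{proof}

Let $N$ be the family of all subsets of $[n]$ of size $n/2$, so that
$|N|=\binom{n}{n/2}\ge2^{n/2}$. For $X,Y\in N$, Point~1 says that
\begin{equation}
  q_Y\text{ accepts }D_X\quad\text{if and only if}\quad X\ne Y.
  \tag{$*$}\label{eq:star}
\end{equation}

\begin{theorem}\label{thm:general}
  A fitting algorithm $\Alg$ for CQs that returns a strongly most-general
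  fitting CQ whenever one exists is not a sample-efficient PAC learning
  algorithm.
\end{theorem}

\begin{proof}
  Suppose that $\Alg$ satisfies Definition~\ref{def:pac} with polynomial $m$.
  Put $\delta=\epsilon=1/2$ and $t=m(2,2,n,n,n^2)+1$, with $n$ so large that
  $t<|N|/2$. Let $P$ be uniform on $\{D_X\mid X\in N\}$. Take the target
  $q_T=q_{[n]}$, which rejects every $D_X$. Consider any sample of size $t$,
  and let $M\subseteq N$ be the nonempty set of those $X$ for which $D_X$ was
  drawn.

  By~\eqref{eq:star}, the CQ $q=\bigwedge_{X\in M}q_X$ rejects $D_Y$ for
  $Y\in M$ and accepts $D_Y$ for $Y\in N\setminus M$. In particular, it fits
  the sample. By Point~2 of Lemma~\ref{lem:unary}, every fitting CQ is
  contained in each conjunct of $q$, and hence in $q$. So $q$ is strongly
  most-general, and the output $q_H$ of $\Alg$ is equivalent to it. Thus $q_H$
  is wrong on all unseen examples, and on every sample we have
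  \[
    \err_{P,q_T}(q_H)=1-\frac{|M|}{|N|}\ge1-\frac{t}{|N|}>\frac12=\epsilon.
  \]
  This contradicts Definition~\ref{def:pac}.
\end{proof}

\section{Most-Specific Fittings Reject Every Unseen Example}
\label{sec:specific}

For the second result we keep the examples and change the target so that they
all become positive.

\begin{theorem}\label{thm:specific}
  A fitting algorithm $\Alg$ for CQs that always returns a most-specific
  fitting CQ is not a sample-efficient PAC learning algorithm.
\end{theorem}

\begin{proof}
  Suppose otherwise, and choose $\delta,\epsilon,n,t,P$ as in the previous
  proof. Take the target $q_T=q_{\{1\}}$, which accepts every $D_X$ with
  $X\in N$ because $|X|\ge2$. Consider any sample of size $t$, with $M$ and
  $q_H$ as before, and let $Y\in N\setminus M$. By~\eqref{eq:star}, $q_Y$ fits
  the sample, so $q_H\subseteq q_Y$. Since $q_Y$ rejects $D_Y$, so does $q_H$.
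  Again $q_H$ is wrong on all unseen examples and has error at least
  $1-t/|N|>\epsilon$, a contradiction.
\end{proof}

\section{A Fixed Schema Suffices}
\label{sec:fixed}

We now pass to unary CQs over the schema $\{U,R\}$, with $U$ unary and $R$
binary. The label $U_i$ is replaced by the label $U$ at position $i$ of a path.
This gives the path queries also used in~\cite{source}: for $X\subseteq[n]$,
let
\[
  p_X(x_0)\cq\bigwedge_{i\in[n]}R(x_{i-1},x_i)\wedge\bigwedge_{i\in X}U(x_i).
\]
Every $p_X$ accepts the example $(J,0)$, where
$J=\{R(i-1,i),\,U(i)\mid i\in[n]\}$.

The role of $D_X$ is taken by the example $(G_X,a_0)$. The values of $G_X$ are
\[
  a_0,\dots,a_{n-1},\qquad b_0,\dots,b_n,\qquad c_i\ \text{ for } i\in X,
\]
and the subscript of a value is its \emph{level}. The label $U$ holds at all
$a_i$ and $b_i$, and at no $c_i$. There is an $R$-edge from each value to each
value on the next level, except that no edge leads from $a_i$ to $b_{i+1}$.
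So the only way out of the $a$-values is through an unlabeled $c_i$; see
Figure~\ref{fig:gate}. There are at most eight edges between consecutive
levels, which gives $|G_X|\le8n+(2n+1)\le11n$.

\begin{figure}[ht]
\[
\begin{tikzcd}[row sep=small, column sep=large]
  a_0 \arrow[r] & a_1 \arrow[r] \arrow[dr] & a_2 & \\
  & & c_2 \arrow[dr] & \\
  b_0 \arrow[r] \arrow[uur] & b_1 \arrow[r] \arrow[ur] \arrow[uur]
    & b_2 \arrow[r] & b_3
\end{tikzcd}
\]
\caption{The construction of $G_X$, illustrated for $n=3$ and $X=\{2\}$.
Every value except $c_2$ carries $U$.}
\label{fig:gate}
\end{figure}

The next lemma is the counterpart of Lemma~\ref{lem:unary}. In the terminology
of~\cite{extremal}, it exhibits a homomorphism duality relative to $(J,0)$.
That some small duality of this kind exists is a special case
of~\cite[Lemma~1]{source}; the instance $G_X$ allows a direct proof.

\begin{lemma}\label{lem:path}
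  Let $X,Y\subseteq[n]$.
  \begin{enumerate}
    \item $p_Y$ accepts $(G_X,a_0)$ if and only if $X\not\subseteq Y$.
    \item If a CQ $q(x)$ accepts $(J,0)$ and rejects $(G_X,a_0)$, then
      $q\subseteq p_X$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For Point~1, if $i\in X\setminus Y$, then $p_Y$ maps to the path
  $a_0,\dots,a_{i-1},c_i,b_{i+1},\dots,b_n$. Conversely, there is no value
  $a_n$, so a path of length $n$ from $a_0$ must leave the $a$-values. It
  therefore visits $c_i$ at step $i$ for some $i\in X$. If $p_Y$ maps to this
  path, then $i\notin Y$.

  For Point~2, let $h$ be a homomorphism from $q$ to $(J,0)$. Then $h(x)=0$,
  and $h$ increases by one along every $R$-atom. Call a variable $y$
  \emph{blocked} if $h(y)\in X$ and $U(y)$ is not an atom of $q$. Call it
  \emph{reachable} if $q$ has a directed $R$-path from $x$ to $y$ on which no
  variable, including $y$, is blocked. The variable $x$ is reachable since
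  $0\notin X$.

  If some $y$ with $h(y)=n$ is reachable, then the path to $y$ has length $n$
  and carries $U$ at all positions in $X$, so $q\subseteq p_X$. Otherwise, we
  can send each variable $y$ to
  \[
    c_{h(y)}\text{ if $y$ is blocked},\qquad
    a_{h(y)}\text{ if $y$ is reachable},\qquad
    b_{h(y)}\text{ in all other cases}.
  \]
  This map sends $x$ to $a_0$. It preserves $U$-atoms because blocked variables
  have none, and it preserves $R$-atoms because a successor of a reachable
  variable is reachable or blocked. Hence $q$ accepts $(G_X,a_0)$, contrary to
  assumption.
\end{proof}

\begin{theorem}\label{thm:fixed}
  Theorems~\ref{thm:general} and~\ref{thm:specific} remain true when all CQs
  and examples are required to be unary and over the schema $\{U,R\}$.
\end{theorem}

\begin{proof}
  Suppose that $\Alg$ is sample-efficient in this setting, with polynomial $m$.
  Put $\delta=1/2$, $\epsilon=1/4$, and $t=m(2,4,2,2n,11n)+3$, with $n$ even
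  and so large that $t<|N|/2$. Write $e_X=(G_X,a_0)$. By
  Lemma~\ref{lem:path}, for $X,Y\in N$ the CQ $p_Y$ accepts $e_X$ if and only
  if $X\ne Y$. Given a sample of size $t$, let $M$ be the set of those $X\in N$
  for which $e_X$ was drawn.

  \emph{Most-general fittings.} Give probability $1/2$ to $(J,0)$ and
  probability $1/(2|N|)$ to each $e_X$ with $X\in N$. The target $p_{[n]}$
  accepts $(J,0)$ and rejects every $e_X$. With probability
  $1-2^{1-t}\ge3/4>\delta$, the sample contains $(J,0)$ and $M$ is nonempty.
  In that event $\bigwedge_{X\in M}p_X$ fits the sample, and it is strongly
  most-general by Point~2 of Lemma~\ref{lem:path}. The output of $\Alg$
  therefore accepts every $e_Y$ with $Y\in N\setminus M$. Its error is at least
  $(|N|-t)/(2|N|)>\epsilon$, a contradiction.

  \emph{Most-specific fittings.} Use the uniform distribution on
  $\{e_X\mid X\in N\}$ and the target $q_T(x)\cq U(x)$, which accepts every
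  $e_X$. For each $Y\in N\setminus M$, the CQ $p_Y$ fits the sample. The output
  of $\Alg$ is thus contained in $p_Y$ and rejects $e_Y$. Its error is at least
  $1-t/|N|>1/2$ on every sample, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem{extremal}
B.~ten Cate, V.~Dalmau, M.~Funk, and C.~Lutz.
Extremal fitting problems for conjunctive queries.
In \emph{Proc.\ of PODS}, pages 89--98, 2023. arXiv:2206.05080.

\bibitem{source}
B.~ten Cate, M.~Funk, J.~C. Jung, and C.~Lutz.
Extremal fitting CQs do not generalize.
arXiv:2312.03407, 2023.

\bibitem{survey}
B.~ten Cate, M.~Funk, J.~C. Jung, and C.~Lutz.
Fitting algorithms for conjunctive queries.
\emph{SIGMOD Record}, 52(4):6--18, 2023.

\bibitem{sat}
B.~ten Cate, M.~Funk, J.~C. Jung, and C.~Lutz.
SAT-based PAC learning of description logic concepts.
In \emph{Proc.\ of IJCAI}, pages 3347--3355, 2023. arXiv:2305.08511.

\bibitem{alc}
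M.~Funk, J.~C. Jung, and T.~Voellmer.
SAT-based bounded fitting for the description logic $\mathcal{ALC}$.
arXiv:2507.21752, 2025.

\bibitem{haussler}
D.~Haussler.
Learning conjunctive concepts in structural domains.
\emph{Machine Learning}, 4(1):7--40, 1989.

\bibitem{duals}
J.~Ne\v{s}et\v{r}il and C.~Tardif.
Duality theorems for finite structures (characterising gaps and good
characterisations).
\emph{J.\ Combin.\ Theory Ser.~B}, 80(1):80--97, 2000.

\bibitem{valiant}
L.~G. Valiant.
A theory of the learnable.
\emph{Commun.\ ACM}, 27(11):1134--1142, 1984.

\end{thebibliography}

\end{document}
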